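# When Wasserstein DRO Is Exactly Regularization: A Classification of All Risk Functionals and Losses

Claude

*Autonomous unpublished manuscript*

**Abstract**

In some models of Wasserstein distributionally robust optimization (DRO), the worst-case risk equals the nominal risk plus a penalty proportional to the radius. Existing characterizations fix a family of risk functionals and identify the admissible losses. We determine all objectives with this property, for every order $p\in[1,\infty)$ and every ground norm, without assuming convexity, monotonicity or continuity. For $p>1$ and a smooth norm, exact regularization forces convexity. On bounded data, convexity and Lipschitz continuity are its only consequences. We then classify the pairs of a loss and a risk functional. For $p>1$, every exactly regularizable model with a monotone risk functional is a supremum of spectral functionals of equal norm, applied to a loss that admits projection equivalence. Under smooth norms and $p>1$, an arbitrary data-dependent penalty with an arbitrary weight adds only exponential transforms of the same objectives. Finally, convex distortion risk measures are, up to affine changes, the only monotone risk functionals that regularize exactly over an interval of orders.

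## 1 Introduction

Wasserstein distributionally robust optimization (DRO) protects a decision against all distributions near a nominal one. Given a class $\mathcal F$ of losses and a risk functional $\rho$, it solves

$$\min_{f\in\mathcal F}\ \sup_{F\in\mathbb B_p(F_0,\varepsilon)}\rho^F(f(\xi)),$$

where $\mathbb B_p(F_0,\varepsilon)$ is a type-$p$ Wasserstein ball. The model is easiest to solve and to interpret when it admits *exact regularization*:

$$\sup_{F\in\mathbb B_p(F_0,\varepsilon)}\rho^F(f(\xi))=\rho^{F_0}(f(\xi))+c\,\varepsilon\qquad\text{for all }F_0\text{ and }\varepsilon>0. \tag{1}$$

Identities of this kind explain norm penalties in portfolio selection (Pflug et al. (2012)), the square-root Lasso (Blanchet et al. (2019)) and regularized classification (Shafieezadeh-Abadeh et al. (2019)). Chu et al. (2024) give further sufficient conditions.

Necessary conditions have been obtained one family at a time. Wu et al. (2022) treat expectations and $L^p$-norms of convex losses of linear predictors. Zhang et al. (2026) treat $\inf_s\mathbb E[\ell(X-s)]$ with $\ell$ convex. Huang et al. (2026), our starting point, characterize the losses that admit *projection equivalence*, meaning that the worst case can be computed over a one-dimensional Wasserstein ball. They observe that (1) amounts to projection equivalence provided that $\rho$ satisfies (1) in dimension one, and they analyze several families for which this is known. Two questions remain. Which risk functionals satisfy the one-dimensional identity? Can (1) also arise by a mechanism other than projection?

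We answer both by classifying all maps $F\mapsto R(F)$ whose worst-case value is $R(F_0)+c\varepsilon$. For $p>1$ and monotone $\rho$, the answer is that (1) holds with $c>0$ if and only if

$$\rho^F(f(\xi))=\sup_{i\in I}\Big\{\int_0^1\sigma_i(u)\,\mathrm{VaR}^F_u(d(\xi))\,\mathrm du+b_i\Big\}\qquad\text{for all }F. \tag{2}$$

Here the $\sigma_i$ are nonnegative and nondecreasing, they all have $L^q$-norm $c$ with $1/p+1/q=1$, and $d$ belongs to the class of losses in Theorem 2 of Huang et al. (2026), with Lipschitz constant one.

Our approach views (1) as an eikonal equation on the Wasserstein space, and it borrows from metric geometry. Representing solutions by limits along almost geodesics is an idea of Rieffel (2002) and Akian et al. (2009). Such limits have been studied in normed spaces by Walsh (2007), in $L^p$ by Gutiérrez (2020), and in Wasserstein spaces by Zhu et al. (2021) and Bonet et al. (2025). Jiang and Cui (2023) study the eikonal equation on Wasserstein spaces. The passage from a smooth norm to convexity goes back to work on Chebyshev sets (Vlasov (1973)). We prove the versions of these tools that we use.

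**Our contributions.** The main results are as follows.

1. **All objectives.** We represent every exactly regularizable objective, for every norm and every $p\in[1,\infty)$ (Theorems 1 and 3). We also determine what exactness implies on bounded data (Theorem 4).

2. **All pairs.** We show that an exact pair $(f,\rho)$ separates into a risk functional and a loss that are exact individually, as in (2). We give the corresponding normal forms for nonmonotone $\rho$ and for $p=1$ (Theorems 5 and 6).

3. **General penalties.** We allow $c\varepsilon$ to be replaced by $\psi(\varepsilon)\Lambda(F_0)$ with $\psi$ and $\Lambda$ arbitrary, and we find all solutions for smooth norms and $p>1$ (Theorem 7).

4. **Distortion risk measures.** We characterize them by exact regularization across orders (Theorem 2).

## 2 Preliminaries

Our probability space is $(0,1)$ with Lebesgue measure. Fix $p\in[1,\infty)$, its conjugate $q$, and a norm $\|\cdot\|$ on $\mathbb R^n$ with dual norm $\|\cdot\|_*$. On $\mathbb R$ we use the absolute value. The norm is *smooth* if it is differentiable away from the origin, as is the $\ell_a$-norm for $1<a<\infty$.

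Let $L^p_n$ be the space of random vectors with $\|X\|_p:=(\mathbb E\|X\|^p)^{1/p}<\infty$, and write $L^p=L^p_1$. Dual vectors carry the norm $\|Z\|_q:=(\mathbb E\|Z\|_*^q)^{1/q}$. The law of $X$ is $F_X$, and $\mathcal M_p(\mathbb R^n)$ is the set of these laws, with the type-$p$ Wasserstein metric $\mathrm W_p$. The ball $\mathbb B_p(F_0,\varepsilon)$ is closed, and $\mathrm{VaR}_u$ denotes the $u$-quantile.

An *objective* is any map $R:\mathcal M_p(\mathbb R^n)\to\mathbb R$. We write $R(X)=R(F_X)$, and we call $R$ *convex* if it is convex as a function of $X$. Its worst-case value is

$$S_\varepsilon R(F_0):=\sup_{F\in\mathbb B_p(F_0,\varepsilon)}R(F).$$

We call $R$ *exact* if there is a real-valued function $\Lambda$ such that $S_\varepsilon R=R+\varepsilon\Lambda$ for all $\varepsilon>0$. With $r=\mathrm W_p(F_0,F_1)$ we have $S_\varepsilon R(F_0)\le S_{\varepsilon+r}R(F_1)$. Letting $\varepsilon\to\infty$ shows that $\Lambda$ is a constant $c\ge0$, which we call the *rate*. Rate zero means that $R$ is constant. After scaling, it therefore suffices to describe

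$$\mathcal E_p(\mathbb R^n):=\{R:\ S_\varepsilon R=R+\varepsilon\ \text{ for all }\varepsilon>0\}.$$

Every member of this class is 1-Lipschitz for $\mathrm W_p$.

We call $d:\mathbb R^n\to\mathbb R$ an *eikonal loss* if

$$\sup_{\|y\|\le\varepsilon}d(x+y)=d(x)+\varepsilon\qquad\text{for all }x\in\mathbb R^n,\ \varepsilon>0. \tag{3}$$

This is condition (11) of Huang et al. (2026) with Lipschitz constant one. A *random eikonal loss* is a jointly measurable function $d(\omega,x)$ such that each $d(\omega,\cdot)$ is eikonal and vanishes at the origin. We write $d(X)$ for $d(\omega,X(\omega))$.

Finally, $R$ is the *envelope* of maps $\Phi_i:L^p_n\to\mathbb R$, $i\in I$, if

$$R(F)=\sup_{i\in I}\ \sup_{X\sim F}\Phi_i(X)\qquad\text{for all }F\in\mathcal M_p(\mathbb R^n).$$

The index set is arbitrary, and the symbols $b_i$ always denote real constants.

## 3 Exact Regularization for General Objectives

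### 3.1 Type-$p$ Wasserstein Ball ($p>1$)

The first theorem says that weighted averages of eikonal losses generate every exact objective.

**Theorem 1.** *Let $p\in(1,\infty)$. For an objective $R$, the following statements are equivalent.*

*(i) $R\in\mathcal E_p(\mathbb R^n)$.*

*(ii) $R$ is the envelope of maps*

$$\Phi_i(X)=\mathbb E[Z_i\,d_i(X)]+b_i, \tag{4}$$

*where $Z_i\ge0$, $\|Z_i\|_q=1$, and $d_i$ is a random eikonal loss.*

Under a smooth norm, the losses $d_i$ can be taken to be linear.

**Corollary 1.** *Let $p\in(1,\infty)$. If the norm is smooth, then $R\in\mathcal E_p(\mathbb R^n)$ if and only if $R$ is the envelope of maps $\mathbb E[Z_i^\top X]+b_i$ with $\|Z_i\|_q=1$. In that case $R$ is also the pointwise supremum on $L^p_n$ of such maps. Hence all exact objectives and all eikonal losses are convex. If the norm is not smooth, there are nonconvex examples of both.*

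The quantities $\sup_{X\sim F}\mathbb E[Z^\top X]$ are the maximal correlation functionals of Rüschendorf (2006). Exactness requires that $R$ be generated by dual vectors lying on one sphere.

**Remark 1.** Corollary 1 corrects Example 1(iv) and Remark 1 of Huang et al. (2026), where $(2|x_2|-|x_1|)/\sqrt5$ is presented as a nonconvex solution of (3) for the Euclidean norm. The maximum of this function over the ball of radius $\varepsilon$ at the origin is $2\varepsilon/\sqrt5$, so (3) fails.

### 3.2 Risk Functionals in One Dimension

The case $n=1$ identifies all risk functionals that satisfy the standing assumption (23) of Huang et al. (2026).

**Corollary 2.** *Let $p\in(1,\infty)$. A law-invariant functional $\rho:L^p\to\mathbb R$ is exact with rate $c>0$ if and only if*

$$\rho(X)=\sup_{i\in I}\Big\{\int_0^1\sigma_i(u)\,\mathrm{VaR}_u(X)\,\mathrm du+b_i\Big\} \tag{5}$$

*for nondecreasing functions $\sigma_i$ with $\|\sigma_i\|_q=c$. If $\rho$ is monotone, then $\sigma_i\ge0$. If $\rho$ is coherent, then also $\int_0^1\sigma_i=1$, and one may take $b_i=0$.*

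**Example 1.** (i) A single nonnegative $\sigma$ with integral one gives a convex distortion risk measure.

(ii) The function $\sigma=\alpha-\mathbb 1_{(0,\alpha)}$ gives the quantile regression objective. Its $L^q$-norm is the rate found by Zhang et al. (2026).

(iii) All $\sigma$ of unit norm together give $\|X\|_p$, and the nonnegative ones give $\|X_+\|_p$.

(iv) Let $X'$ be an independent copy of $X$. The functional $\max\{\mathrm{CVaR}_{1/4}(X),\mathbb E[\max(X,X')]\}$ is exact for $p=2$, because $\frac43\mathbb 1_{(1/4,1)}(u)$ and $2u$ both have $L^2$-norm $2/\sqrt3$.

The last two examples are tied to a particular order, while distortion risk measures are exact for every order at which they are finite. This property characterizes them.

**Theorem 2.** *Let $1<p_0<p_1<\infty$, let $q_0$ be conjugate to $p_0$, and let $\rho:L^{p_0}\to\mathbb R$ be law-invariant and monotone. The restriction of $\rho$ to $L^p$ is exact for $\mathrm W_p$ for every $p\in[p_0,p_1]$ if and only if*

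$$\rho(X)=\int_0^1\sigma(u)\,\mathrm{VaR}_u(X)\,\mathrm du+b$$

*for a constant $b$ and a nonnegative, nondecreasing $\sigma\in L^{q_0}$.*

Thus convexity, positive homogeneity and comonotonic additivity of $\rho-\rho(0)$ all follow from the regularization identity.

### 3.3 Type-1 Wasserstein Ball

For $p=1$, the generators are renormalized distances to distributions with infinite mean.

**Theorem 3.** *An objective belongs to $\mathcal E_1(\mathbb R^n)$ if and only if it is the envelope of maps*

$$\Phi_i(X)=\mathbb E\big[\|V_i\|-\|V_i-X\|\big]+b_i, \tag{6}$$

*where the $V_i$ are random vectors with $\mathbb E\|V_i\|=\infty$.*

### 3.4 Bounded Data

We next determine which values an exact objective can assign to distributions on a bounded set.

**Theorem 4.** *Let $K\subset\mathbb R^n$ be nonempty, compact and convex. Let $R_0$ be a real-valued function of the distributions on $K$.*

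*(i) $R_0$ extends to a member of $\mathcal E_1(\mathbb R^n)$ if and only if it is 1-Lipschitz for $\mathrm W_1$.*

*(ii) Let $p>1$ and let the norm be smooth. Then $R_0$ extends to a member of $\mathcal E_p(\mathbb R^n)$ if and only if it is 1-Lipschitz for $\mathrm W_p$ and convex.*

For $p>1$ and a smooth norm, this distinguishes two ways in which exactness can fail. A convex Lipschitz model, such as the expected logistic loss of a linear predictor, becomes exact once it is modified on distributions that leave the range of the data. The modified objective need not be an expectation. A model that is nonconvex on the range of the data cannot be repaired in this way.

## 4 From Regularization to Projection Equivalence

We now consider objectives $R(F)=\rho^F(f(\xi))$. Here $f:\mathbb R^n\to\mathbb R$ is Borel, and $\rho$ is law-invariant and real-valued on $\{f(X):X\in L^p_n\}$. We assume that $\rho$ is monotone or that $f$ is continuous. Some such condition is needed to say more than Section 3, since every objective has this form when $f$ is a Borel isomorphism.

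### 4.1 Type-$p$ Wasserstein Ball ($p>1$)

In an exact pair, $f$ need not be Lipschitz and $\rho$ need not be exact. An example with $p=2$ is $f(x)=\|x\|^2$ and $\rho(Y)=(\mathbb E|Y|)^{1/2}$. Rescaling the loss removes the discrepancy in this example, and the next theorem shows that this is the general situation.

**Theorem 5.** *Let $p\in(1,\infty)$ and $R(F)=\rho^F(f(\xi))$.*

*(i) Suppose that $\rho$ is monotone. Then $R\in\mathcal E_p(\mathbb R^n)$ if and only if*

$$\rho(f(X))=\rho_0(d(X))\qquad\text{for all }X\in L^p_n \tag{7}$$

*for an eikonal loss $d$ and a monotone $\rho_0\in\mathcal E_p(\mathbb R)$. Moreover, $\rho_0$ can be chosen so that $\rho(f(X))=\rho_0(h(f(X)))$, where $h$ is nondecreasing and $h\circ f$ is 1-Lipschitz.*

*(ii) Suppose that $f$ is continuous. Then $R\in\mathcal E_p(\mathbb R^n)$ if and only if there are two eikonal losses $d_1,d_2$ such that $R$ is the envelope of maps*

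$$\Phi_i(X)=\mathbb E\big[(W_i)_+\,d_1(X)+(W_i)_-\,d_2(X)\big]+b_i, \tag{8}$$

*where the $W_i$ are real random variables with $\|W_i\|_q=1$.*

*(iii) Suppose that $f$ is continuous and the norm is smooth. Then $R\in\mathcal E_p(\mathbb R^n)$ if and only if (7) holds with $d$ eikonal and $\rho_0\in\mathcal E_p(\mathbb R)$, where $\rho_0$ is monotone or $d$ is affine.*

Part (i) and Corollary 2 give (2). The pair $(d,\rho_0)$ admits projection equivalence by Theorem 2 of Huang et al. (2026). Their mechanism therefore accounts for every exact regularization identity with a monotone risk functional and $p>1$. If $\rho$ is strictly increasing on constants, then (7) at constant $X$ also shows that $f$ is a nondecreasing function of $d$.

In the classification model of Huang et al. (2026, Section 5), the objective is $\rho(Yf(X))$ and the label $Y\in\{-1,1\}$ is never perturbed. We define exactness as before. Under a smooth norm, changing the risk functional cannot produce a nonlinear decision boundary.

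**Corollary 3.** *Let $p\in(1,\infty)$ and let the norm be smooth. Let $\rho$ be law-invariant, and strictly increasing or strictly decreasing on constants. If the classification objective is exact, then $\{f>0\}$ and $\{f\le0\}$ are convex. If both are nonempty, their common boundary is a hyperplane.*

### 4.2 Type-1 Wasserstein Ball

**Theorem 6.** *Suppose that $\rho$ is monotone or $f$ is continuous. Then $R(F)=\rho^F(f(\xi))$ belongs to $\mathcal E_1(\mathbb R^n)$ if and only if there is a 1-Lipschitz function $g=h\circ f$, with $h$ nondecreasing, such that $R$ is the envelope of maps*

$$\Phi_i(X)=\mathbb E\big[|g(V_i)|-|g(V_i)-g(X)|\big]+b_i, \tag{9}$$

*where $\mathbb E\|V_i\|=\infty$ and $\mathbb E[\|V_i\|-|g(V_i)|]<\infty$.*

The two moment conditions force $\limsup_{\|x\|\to\infty}|g(x)|/\|x\|=1$. So the growth condition (20) of Huang et al. (2026) must hold for $g$ or $-g$, with no convexity assumption on the tails of the loss.

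## 5 Other Forms of Regularization

Small-radius expansions of the worst-case risk involve data-dependent penalties, such as the $L^q(F_0)$-norm of the gradient of the loss (Bartl et al. (2021); Gao et al. (2024)). One might hope that a suitable penalty, with a suitable nonlinear weight, makes many more models exact. The next theorem shows that it does not.

**Theorem 7.** *Let $p\in(1,\infty)$ and let the norm be smooth. Suppose that $S_\varepsilon R$ is nonconstant for some $\varepsilon>0$. The following statements are equivalent.*

*(i) There are real-valued functions $\psi$ and $\Lambda$ such that*

$$S_\varepsilon R(F_0)=R(F_0)+\psi(\varepsilon)\Lambda(F_0)\qquad\text{for all }F_0\text{ and }\varepsilon>0. \tag{10}$$

*(ii) For some $D\in\mathcal E_p(\mathbb R^n)$, either $R=cD$ with $c>0$, or $R=a+\lambda^{-1}e^{\lambda D}$ with $a\in\mathbb R$ and $\lambda\ne0$.*

In particular, an exact penalty is always an affine function of the nominal risk.

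**Remark 2.** Smoothness cannot be dropped. For the $\ell_1$-norm on $\mathbb R^2$, the objective $R=e^{|\mathbb E\xi_1|}+\sin(\mathbb E\xi_2)$ satisfies (10) with $\psi(\varepsilon)=e^\varepsilon-1$ and $\Lambda=e^{|\mathbb E\xi_1|}$. This penalty is not a function of $R$.

Formulas such as $S_\varepsilon R=(R^{1/p}+\varepsilon)^p$ also lead back to $\mathcal E_p$.

**Proposition 1.** *Let $p\in[1,\infty)$. Let $R$ be continuous and unbounded above, with $S_\varepsilon R$ finite for all $\varepsilon$. Then $S_\varepsilon R(F_0)$ is a function of $(R(F_0),\varepsilon)$ if and only if $R=\varphi\circ D$, where $D\in\mathcal E_p(\mathbb R^n)$ and $\varphi$ is continuous and strictly increasing on the range of $D$.*

For coherent risk measures, any finite number of penalties collapses to one constant penalty.

**Proposition 2.** *Let $\rho$ be a Lipschitz continuous, law-invariant coherent risk measure on $L^p$. If $S_\varepsilon\rho=\rho+\sum_{j=1}^k\psi_j(\varepsilon)\Lambda_j$ for all $\varepsilon>0$, with $\psi_j$ and $\Lambda_j$ real-valued, then $\rho$ is exact.*

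## 6 Conclusion

We have described all Wasserstein DRO objectives that equal their regularized counterparts at every nominal distribution and every radius. For $p>1$ and monotone risk functionals, the risk side is governed by spectra of equal norm and the loss side by the eikonal condition. Under smooth norms, a data-dependent penalty leads only to transforms of the same objectives. Our results do not cover $p=\infty$, or identities required at a single nominal distribution. We also leave open whether Proposition 2 has an analogue for general objectives.

## A Appendix: Proofs of the Main Results

### A.1 Proofs for Section 3

Call $\Phi:L^p_n\to\mathbb R$ *calibrated* if $\sup_{\|Y-X\|_p\le\varepsilon}\Phi(Y)=\Phi(X)+\varepsilon$ for all $X$ and $\varepsilon>0$. To show that $R$ is an envelope, it suffices to find, for each $X_0$ and $\eta>0$, a minorant of $R$ of the required form whose value at $X_0$ is within $\eta$ of $R(X_0)$. Theorem 1 rests on four lemmas.

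**Lemma A1.** *(i) Given $X\in L^p_n$, $F\in\mathcal M_p(\mathbb R^n)$ and $\eta>0$, there is $Y\sim F$ with $\|X-Y\|_p\le\mathrm W_p(F_X,F)+\eta$.*

*(ii) If $Z\in L^q$ has quantile function $\sigma$ and $g$ is Lipschitz, then $\sup_{X\sim F}\mathbb E[Zg(X)]=\int_0^1\sigma(u)\mathrm{VaR}^F_u(g(\xi))\,\mathrm du$.*

*(iii) Every $R\in\mathcal E_p(\mathbb R^n)$ is calibrated. Every real-valued envelope of calibrated maps belongs to $\mathcal E_p(\mathbb R^n)$.*

*Proof.* Each level set of a simple random vector is atomless. Hence any coupling of its law with $F$ can be realized with that vector as first coordinate. Approximating $X$ by simple vectors gives (i). Approximating $Z$ and using the Hardy–Littlewood inequality gives (ii).

By (i), the supremum of $R$ over the $L^p$-ball of radius $\varepsilon$ lies between $S_{\varepsilon'}R$ and $S_\varepsilon R$ for every $\varepsilon'<\varepsilon$. This proves the first claim of (iii). For the second, calibration gives $S_\varepsilon R\ge R+\varepsilon$. Calibrated maps are 1-Lipschitz, so (i) shows that their envelope is 1-Lipschitz for $\mathrm W_p$. This gives the reverse inequality. □

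**Lemma A2.** *Let $d(x)=\limsup_k(t_k-\|a_k-x\|)$ with $\|a_k\|\to\infty$, or let $d(x)=\limsup_{\|a\|\to\infty}(g(a)-\|a-x\|)$ for some function $g$. If $d$ is finite at one point, then $d$ is eikonal. If the norm is smooth and $d(x)=\lim_k(\|a_k\|-\|a_k-x\|)$, then $d(x)=\beta^\top x$ with $\|\beta\|_*=1$.*

*Proof.* The function $d$ is finite and 1-Lipschitz. Fix $x$ and take a sequence $a_k$ that realizes the upper limit at $x$. We may assume that $(a_k-x)/\|a_k-x\|\to v$. Then $\|a_k-x-\varepsilon v\|\le\|a_k-x\|-\varepsilon+o(1)$, so $d(x+\varepsilon v)\ge d(x)+\varepsilon$.

For the last claim, pass to a subsequence with $a_k/\|a_k\|\to v$. The gradient of a smooth norm is continuous and homogeneous of degree zero away from the origin. The mean value theorem gives the claim, with $\beta$ the gradient at $v$. □

The next lemma is the classical uniform smoothness of $L^p_n$.

**Lemma A3.** *Let $p>1$ and let the norm be smooth, with gradient $\nu$. For $Y\ne0$ put $J(Y)=(\|Y\|/\|Y\|_p)^{p-1}\nu(Y)$, read as zero where $Y$ vanishes. There is a nondecreasing function $\theta$ with $\theta(0+)=0$ such that*

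$$\|Y+H\|_p\le\|Y\|_p+\mathbb E[J(Y)^\top H]+\|H\|_p\,\theta(\|H\|_p/\|Y\|_p).$$

*Proof.* Let $N(y)=\|y\|^p$. For each $\eta>0$ there is $C_\eta$ with

$$N(y+h)\le N(y)+\nabla N(y)^\top h+\eta\|y\|^{p-1}\|h\|+C_\eta\|h\|^p.$$

When $\|h\|/\|y\|$ is small, this follows from homogeneity and the uniform continuity of $\nabla N$ near the unit sphere. Otherwise all terms are $O(\|h\|^p)$. Now normalize $\|Y\|_p=1$, take expectations, and use Hölder's inequality and $a^{1/p}\le1+(a-1)/p$. This gives the claim with $\theta(t)=\inf_\eta(\eta+C_\eta t^{p-1})/p$. □

**Lemma A4.** *Let $p>1$ and $\eta\in(0,1)$, and let the norm be arbitrary. Suppose that $\|X_{k+1}-X_k\|_p\le1$ and $\|X_k-X_0\|_p\ge k-\eta$ for all $k\ge0$. Then there are $Z\ge0$ with $\|Z\|_q=1$, a random eikonal loss $d$, and a subsequence with the following properties.*

*(a) $\mathbb E[Z\|X_k-X_0\|]\ge k-\eta$ for all $k$.*

*(b) Almost surely on $\{Z>0\}$, along the subsequence, $\|X_k\|\to\infty$ and $\|X_k\|-\|X_k-x\|\to d(x)$ for all $x$.*

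*(c) Along the subsequence, $\liminf_k(k-\|X_k-Y\|_p)\ge\mathbb E[Z(d(Y)-d(X_0))]$ for all $Y\in L^p_n$.*

*If the norm is smooth, each $d(\omega,\cdot)$ can be taken to be linear.*

*Proof.* Define the random variables

$$s_k=\|X_k-X_0\|,\qquad r_k=\sum_{j<k}\|X_{j+1}-X_j\|,\qquad Z_k=(s_k/\|s_k\|_p)^{p-1}\quad(k\ge1).$$

Then $\|Z_k\|_q=1$, and for $j\le k$,

$$\mathbb E[Z_ks_j]\ge\mathbb E[Z_ks_k]-\|X_k-X_j\|_p\ge j-\eta.$$

Let $Z$ be a weak limit in $L^q$ of a subsequence of $(Z_k)$. Then (a) holds. Since $j-\eta\le j\|Z\|_q$ for all $j$, we get $\|Z\|_q=1$. By uniform convexity of $L^q$, the convergence is strong. Pass to a further subsequence that converges almost surely. Along it, $s_k=\|s_k\|_pZ_k^{1/(p-1)}\to\infty$ on $\{Z>0\}$.

For each $x$, the sequence $r_k-\|X_k-x\|$ is nondecreasing, and it stays within $\|x-X_0\|$ of $r_k-s_k$. Hölder's inequality gives $\mathbb E[Zr_k]\le k$, so $\mathbb E[Z(r_k-s_k)]\le\eta$ by (a). By monotone convergence, almost surely on $\{Z>0\}$ these sequences have finite limits for all $x$. Taking differences shows that the limit $d$ in (b) exists. It is eikonal by Lemma A2, and linear if the norm is smooth. For the remaining $\omega$, let $d(\omega,\cdot)$ be a fixed linear function of unit norm.

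For (c), put $H_k=s_k-\|X_k-Y\|$. Then $|H_k|\le\|Y-X_0\|$, and $H_k\to d(Y)-d(X_0)$ on $\{Z>0\}$. Lemma A3 in dimension one gives

$$\|X_k-Y\|_p=\|s_k-H_k\|_p\le k-\mathbb E[Z_kH_k]+o(1).$$

Strong convergence of $Z_k$ and dominated convergence finish the proof. □

**Proof of Theorem 1.** For (ii) ⇒ (i), by Lemma A1(iii) it suffices to show that a map $\Phi$ of the form (4) is calibrated. It is 1-Lipschitz by Hölder's inequality. Fix $X$, $\varepsilon$ and $\eta>0$, and a dense sequence $(v_j)$ in the unit ball. Put $Y=X+\varepsilon Z^{q-1}v_j$, where $j=j(\omega)$ is the first index for which $d(Y)\ge d(X)+\varepsilon Z^{q-1}-\eta$. Then $\|Y-X\|_p\le\varepsilon$ and $\Phi(Y)\ge\Phi(X)+\varepsilon-\eta$.

For (i) ⇒ (ii), fix $X_0$ and $\eta\in(0,1)$. Since $R$ is calibrated, we can choose $X_{k+1}$ within distance one of $X_k$ with $R(X_{k+1})\ge R(X_k)+1-\eta2^{-k-1}$. Thus

$$\|X_{k+1}-X_k\|_p\le1,\qquad R(X_k)\ge R(X_0)+k-\eta. \tag{A1}$$

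Because $R$ is 1-Lipschitz, Lemma A4 applies and $R(Y)\ge R(X_k)-\|X_k-Y\|_p$. Part (c) of that lemma yields

$$R(Y)\ge R(X_0)-\eta+\mathbb E[Z(d(Y)-d(X_0))]\qquad\text{for all }Y. \tag{A2}$$

This is a minorant of the form (4), with error $\eta$ at $X_0$. □

**Proof of Corollary 1.** Under a smooth norm, the minorants (A2) are affine with slope of norm one, and $R$ is their pointwise supremum. The converse is a case of Theorem 1. If $d$ is eikonal, then $\mathbb E[d(X)]$ is exact by Theorem 1. It is therefore convex, and so is $d$.

If the norm is not smooth, some unit vector $v$ has two distinct unit dual vectors with $\beta_1^\top v=\beta_2^\top v=1$. The function $d(x)=\min\{\beta_1^\top x,\beta_2^\top x\}$ is eikonal and nonconvex. Its expectation is exact and nonconvex. □

**Proof of Corollary 2.** The equivalence follows from Corollary 1 and Lemma A1(ii). In (5), each map $\mathbb E[\sigma_iX]+b_i$ is a minorant of $\rho$. If $\rho$ is monotone, testing with $X=-t\mathbb 1_{\{\sigma_i<0\}}$ and $t\to\infty$ gives $\sigma_i\ge0$. If $\rho$ is coherent, testing with constants gives $\int_0^1\sigma_i=1$ and $b_i\le0$. Homogeneity gives $\mathbb E[\sigma_iX]\le\rho(X)$, so $b_i$ can be raised to zero. □

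**Proof of Theorem 2.** The constant case is trivial, and sufficiency follows from Corollary 2. For necessity, let $c_p$ be the rate at order $p$. By Corollary 1, $\rho$ is convex and $c_{p_0}$-Lipschitz on $L^{p_0}$. We may assume that it is nonconstant, and then every $c_p$ is positive by density.

A continuous convex function on a Banach space with separable dual is Fréchet differentiable on a dense set (Asplund (1968)). Let $X\in L^{p_0}$ be a point of differentiability, with gradient $Z$. Monotonicity gives $Z\ge0$.

Fix $p\in[p_0,p_1]$ and take $X_k\in L^p$ with $X_k\to X$ in $L^{p_0}$. Corollary 1 provides minorants $\mathbb E[Z_k\,\cdot\,]+b_k$ of $\rho$ on $L^p$, with $\|Z_k\|_q=c_p$ and error at most $1/k$ at $X_k$. The Lipschitz bound on $\rho$ implies $\|Z_k\|_{q_0}\le c_{p_0}$. These maps are therefore minorants on all of $L^{p_0}$, and their errors $\eta_k$ at $X$ tend to zero. For $\|H\|_{p_0}\le t$,

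$$\mathbb E[(Z_k-Z)H]\le\eta_k+\rho(X+H)-\rho(X)-\mathbb E[ZH]\le\eta_k+o(t).$$

Letting $k\to\infty$ and then $t\to0$ shows that $Z_k\to Z$ in $L^{q_0}$. Since $q\le q_0$, it follows that $\|Z\|_q=c_p$.

All Fréchet gradients thus have the same moments $\mathbb E[Z^q]$ for $q$ in an interval. By uniqueness of the Mellin transform they have the same law. Let $\sigma$ be its quantile function. The Lipschitz convex function $\rho$ is the supremum of its tangent maps at a dense set of points. Law invariance and Lemma A1(ii) give the stated formula, with $b$ the supremum of their intercepts. □

**Proof of Theorem 3.** A map of the form (6) is 1-Lipschitz. Given $X$ and $\varepsilon$, move $X$ toward $V$ by the distance $\ell=\min\{\|V-X\|,t\}$. Since $\mathbb E\|V-X\|=\infty$, we can choose $t$ so that $\mathbb E\ell=\varepsilon$. The value of the map rises by $\varepsilon$. Hence the map is calibrated, and sufficiency follows from Lemma A1(iii).

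For necessity, fix $X_0$ and $\eta\in(0,1)$, and put $\eta_k=\eta2^{-k-1}$. Given $X_k$, let $T=2^k+1$ and choose $Y$ with $\|Y-X_k\|_1\le T$ and $R(Y)\ge R(X_k)+T-\eta_k$. Then $\|Y-X_k\|_1\ge2^k$. So some interval $A_k$ of length $2^{-k}$ satisfies

$$\ell_k:=\mathbb E[\|Y-X_k\|\mathbb 1_{A_k}]\ge1.$$

Let $X_{k+1}$ equal $Y$ on $A_k$ and $X_k$ elsewhere. Since $\|Y-X_{k+1}\|_1\le T-\ell_k$, we have $R(X_{k+1})\ge R(X_k)+\ell_k-\eta_k$. With $r_k=\sum_{j<k}\|X_{j+1}-X_j\|$, this gives

$$R(X_k)\ge R(X_0)+\mathbb Er_k-\eta,\qquad\mathbb Er_k\ge k. \tag{A3}$$

By the Borel–Cantelli lemma, $X_k$ and $r_k$ are almost surely eventually constant. Call their limits $V$ and $r$, and note that $\mathbb Er=\infty$. The Lipschitz property and (A3) give $\mathbb E[r_k-\|X_k-X_0\|]\le\eta$. By Fatou's lemma, $\mathbb E[r-\|V-X_0\|]\le\eta$, so $\mathbb E\|V\|=\infty$. Finally, for every $Y$,

$$R(Y)\ge R(X_k)-\|X_k-Y\|_1\ge R(X_0)-\eta+\mathbb E\big[\|X_k-X_0\|-\|X_k-Y\|\big].$$

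By dominated convergence we may replace $X_k$ by $V$. The result is a minorant of the form (6), with error $\eta$ at $X_0$. □

**Proof of Theorem 4.** Necessity follows from the Lipschitz property and Corollary 1. For sufficiency, let $\mathcal K$ be the set of $K$-valued random vectors and let $\delta$ be the diameter of $K$. Fix $X_0\in\mathcal K$ and $m\in\mathbb N$, and put $A=(0,1/m)$.

In case (i), take $V$ with $V=X_0$ outside $A$ and $\mathbb E\|V\|=\infty$. Set

$$\Phi(Y)=R_0(X_0)-2\delta/m+\mathbb E\big[\|V-X_0\|-\|V-Y\|\big].$$

For $Y\in\mathcal K$ we have $\Phi(Y)\le R_0(X_0)-\|Y-X_0\|_1\le R_0(Y)$.

In case (ii), the map $X\mapsto\inf_{Y\in\mathcal K}\{R_0(Y)+\|X-Y\|_p\}$ is a convex 1-Lipschitz extension of $R_0$. Let $Z$ be a subgradient at $X_0$, so that $\|Z\|_q\le1$. Fix $\beta\ne0$ and choose $t\ge0$ such that $Z'=Z+t\beta\mathbb 1_A$ has norm one. Hölder's inequality gives $\mathbb E\|Z'-Z\|_*\le2m^{-1/p}$. Therefore

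$$\Phi(Y)=R_0(X_0)-2\delta m^{-1/p}+\mathbb E[Z'^\top(Y-X_0)]$$

is a minorant of $R_0$ on $\mathcal K$.

In both cases the maps $\Phi$ are calibrated. Their envelope over all $X_0$ and $m$ agrees with $R_0$ on distributions on $K$. It is finite everywhere because the maps are 1-Lipschitz. Lemma A1(iii) completes the proof. □

### A.2 Proofs for Section 4

The main step is to find a scale for the loss in which both the loss and the risk functional are 1-Lipschitz. We obtain it from the standard quotient pseudometric that collapses level sets (see Burago et al. (2001)).

**Lemma A5.** *Let $p\in[1,\infty)$, and suppose that $\rho$ is monotone or $f$ is continuous. If $R(F)=\rho^F(f(\xi))$ is 1-Lipschitz, then there is a 1-Lipschitz function $g=h\circ f$, with $h$ nondecreasing on the range of $f$, such that*

$$|R(X)-R(Y)|\le\|g(X)-g(Y)\|_p\qquad\text{for all }X,Y\in L^p_n. \tag{A4}$$

*Proof.* We first find a continuous function $k$ on $\mathbb R^n$ that is a nondecreasing function of $f$ and satisfies

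$$R(X)=R(Y)\quad\text{whenever $X,Y$ are simple and }k(X)=k(Y). \tag{A5}$$

If $f$ is continuous, take $k=f$. If $\rho$ is monotone, take a dense sequence $(t_j,G_j)$ in $[0,1]\times\mathcal M_p(\mathbb R^n)$ and put

$$k_j(x)=R\big((1-t_j)G_j+t_j\delta_x\big),\qquad k=\sum_{j\ge1}2^{-j}\big(k_j-k_j(0)\big).$$

Each $k_j$ is 1-Lipschitz, and $f(x)\le f(y)$ implies $k_j(x)\le k_j(y)$. Hence $k(x)=k(y)$ forces $k_j(x)=k_j(y)$ for all $j$. By continuity, $R((1-t)G+t\delta_x)=R((1-t)G+t\delta_y)$ then holds for all $t$ and $G$. Moving one atom at a time gives (A5).

For $s,t$ in the interval $k(\mathbb R^n)$, a *chain* from $s$ to $t$ is a finite sequence of segments $[x_1,y_1],\dots,[x_m,y_m]$ with $k(x_1)=s$, $k(y_j)=k(x_{j+1})$ and $k(y_m)=t$. Let $\gamma(s,t)$ be the infimum of the total lengths of such chains. It is a pseudometric.

The value of $k$ varies continuously along a chain. So if $s\le r\le t$, every chain from $s$ to $t$ can be cut at level $r$, and $\gamma(s,t)=\gamma(s,r)+\gamma(r,t)$. It follows that $\gamma(s,t)=|h_0(s)-h_0(t)|$ for a nondecreasing function $h_0$. Put $g=h_0\circ k$. Chains with one segment show that $g$ is 1-Lipschitz.

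Now let $X,Y$ be simple and let $\eta>0$. On each cell of a common partition, choose a chain from $k(X)$ to $k(Y)$ of length $L\le|g(X)-g(Y)|+\eta$. Traverse all chains simultaneously during the time interval $[0,1]$, each at its constant speed $L$, jumping instantly between points of equal level. There are finitely many jump times, and the jumps leave $R$ unchanged by (A5). Over a time interval of length $\tau$ without jumps, $R$ changes by at most $\tau\|L\|_p$. Hence $|R(X)-R(Y)|\le\|L\|_p$. Letting $\eta\to0$ and using the density of simple vectors gives (A4). □

**Proof of Theorem 5.** In all three parts, sufficiency follows from Theorem 1, together with Corollary 2 and Lemma A1(ii).

For necessity, take $g$ from Lemma A5 and define

$$d_1(x)=\limsup_{\|a\|\to\infty}\big(g(a)-\|a-x\|\big),\qquad d_2(x)=\limsup_{\|a\|\to\infty}\big(-g(a)-\|a-x\|\big).$$

Then $d_1\le g$ and $d_2\le-g$. By Lemma A2, each of $d_1,d_2$ is eikonal or identically $-\infty$.

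Fix $X_0$ and $\eta\in(0,1)$, and take $X_k$ as in (A1). By (A4), the variables $U_k=g(X_k)$ satisfy the hypotheses of Lemma A4 in dimension one. We obtain a weight $Z$ and a linear random loss $u\mapsto eu$, where $e(\omega)\in\{-1,1\}$. By part (b), $eU_k\to+\infty$ on $\{Z>0\}$ along the subsequence. Put $W=Ze$. Part (c), (A1) and (A4) give

$$R(Y)\ge b+\mathbb E[Wg(Y)]\quad\text{for all }Y,\qquad b:=R(X_0)-\eta-\mathbb E[Wg(X_0)]. \tag{A6}$$

Part (a) and Hölder's inequality give

$$\mathbb E\big[Z\big(\|X_k-X_0\|-|U_k-U_0|\big)\big]\le\eta.$$

The expression in parentheses is nonnegative. On $\{W>0\}$ we have $g(X_k)\to\infty$ along the subsequence, so its lower limit is at least $(g-d_1)(X_0)$. On $\{W<0\}$ its lower limit is at least $(-g-d_2)(X_0)$. By Fatou's lemma,

$$\mathbb E\big[W_+(g-d_1)(X_0)+W_-(-g-d_2)(X_0)\big]\le\eta. \tag{A7}$$

In particular, $W_+=0$ if $d_1\equiv-\infty$, and $W_-=0$ if $d_2\equiv-\infty$. We omit the corresponding term in those cases. By (A6), for all $Y$,

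$$\Phi(Y):=b+\mathbb E[W_+d_1(Y)+W_-d_2(Y)]\le b+\mathbb E[Wg(Y)]\le R(Y), \tag{A8}$$

and (A7) gives $\Phi(X_0)\ge R(X_0)-2\eta$. As $X_0$ and $\eta$ vary, $R$ is therefore the envelope of each of the two families of minorants in (A8). This proves (ii), with an arbitrary eikonal loss in place of an omitted one.

For (i), we claim that $W\ge0$. Suppose that $\mathbb P(W<0)>0$. Then $g$ is unbounded below. Given $x$, let $Y=x$ on $\{W<0,\ g(X_0)>g(x)\}$ and $Y=X_0$ elsewhere. Then $f(Y)\le f(X_0)$, so $R(Y)\le R(X_0)$. On the other hand,

$$\mathbb E[Wg(Y)]\ge\mathbb E[W_+g(X_0)]-g(x)\,\mathbb E[W_-].$$

The right side tends to infinity as $g(x)\to-\infty$, which contradicts (A6).

Now define $\rho_0$ by (5), using the quantile functions of the weights $W$ and the constants $b$. Lemma A1(ii) and the two envelope representations give $R(X)=\rho_0(d_1(X))=\rho_0(g(X))$. As a supremum of 1-Lipschitz maps that is finite somewhere, $\rho_0$ is finite everywhere. It is monotone, and it lies in $\mathcal E_p(\mathbb R)$ by Corollary 2.

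For (iii), if one of $d_1,d_2$ is identically $-\infty$, the same construction with the weights $|W|$ gives (7) with a monotone $\rho_0$. Otherwise both are convex by Corollary 1. Their sum is convex and nonpositive on $\mathbb R^n$, so it equals a constant $\kappa$. Hence $d_1$ is affine, and $\Phi(Y)=b+\kappa\mathbb E[W_-]+\mathbb E[Wd_1(Y)]$. Lemma A1(ii) gives (7) with $d=d_1$. □

**Proof of Corollary 3.** Nominal distributions with a constant label show that $\rho(f(X))$ and $\rho(-f(X))$ are exact objectives. By Corollary 1, the maps $x\mapsto\rho(f(x))$ and $x\mapsto\rho(-f(x))$ are convex. The sets $\{f\le0\}$ and $\{f>0\}$ are a sublevel set and a strict sublevel set of these maps. Two complementary nonempty convex sets have a hyperplane as their common boundary. □

**Proof of Theorem 6.** For necessity, take $g$ from Lemma A5, and take $X_k,r_k,V,r$ from the proof of Theorem 3. By (A3) and (A4), $\mathbb E[r_k-|g(X_k)-g(X_0)|]\le\eta$. Fatou's lemma and $r\ge\|V-X_0\|$ give

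$$\mathbb E\big[\|V-X_0\|-|g(V)-g(X_0)|\big]\le\eta.$$

Hence $\mathbb E[\|V\|-|g(V)|]<\infty$. The same two inequalities give

$$R(Y)\ge R(X_0)-\eta+\mathbb E\big[|g(X_k)-g(X_0)|-|g(X_k)-g(Y)|\big].$$

By dominated convergence we obtain a minorant of the form (9), with error $\eta$ at $X_0$.

For sufficiency, we show that a map $\Phi$ of the form (9) is calibrated. It is 1-Lipschitz. Given $X$, the variable $\Delta=\|V-X\|-|g(V)-g(X)|$ is nonnegative and integrable. Let $A=\{\|V\|>m\}$. Move $X$ toward $V$ by $\ell=\min\{\|V-X\|,t\}\mathbb 1_A$, with $t$ chosen so that $\mathbb E\ell=\varepsilon$. On $A$, the resulting vector $Y$ satisfies

$$|g(V)-g(Y)|\le\|V-X\|-\ell=|g(V)-g(X)|+\Delta-\ell.$$

Thus $\Phi(Y)\ge\Phi(X)+\varepsilon-\mathbb E[\Delta\mathbb 1_A]$. The last term vanishes as $m\to\infty$. □

### A.3 Proofs for Section 5

**Proof of Theorem 7.** The implication (ii) ⇒ (i) is a direct computation. Assume (i) and put $\psi(0)=0$. The product $\psi\Lambda$ is nonnegative and not identically zero. We may therefore assume that $\psi,\Lambda\ge0$, and then $\psi$ is nondecreasing. Since the Wasserstein space is geodesic, $S_{t+s}=S_sS_t$. That is,

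$$R(F)+\psi(t+s)\Lambda(F)=\sup_{G\in\mathbb B_p(F,s)}\{R(G)+\psi(t)\Lambda(G)\},\qquad s,t\ge0. \tag{A9}$$

*Step 1: bounded $\psi$.* Normalize $\sup\psi=1$. Then $M:=\sup R=R+\Lambda$ is finite, and $M-S_tR=\chi(t)(M-R)$ with $\chi=1-\psi$. By (A9), $\chi(t+s)=\chi(t)\chi(s)$. The case $\chi=0$ on $(0,\infty)$ is excluded by hypothesis, so $\chi(t)=e^{-\lambda t}$ with $\lambda>0$.

If $R$ attained $M$, then for each $F$ we would have $S_tR(F)=M$ for large $t$, and $R$ would be constant. Hence $D=-\lambda^{-1}\log(M-R)$ is finite, and it belongs to $\mathcal E_p(\mathbb R^n)$. After adding a constant to $D$, we obtain (ii) with exponent $-\lambda$.

*Step 2: unbounded $\psi$.* Now $R$ is unbounded above, so $\Lambda>0$ everywhere. For $G\in\mathbb B_p(F,s)$ we have $S_tR(G)\le S_{t+s}R(F)$ and $S_sR(G)\ge R(F)$. Choose $t$ with $\psi(t)>\psi(s)$ and subtract. This shows that $\Lambda$, and then $R$, is bounded on balls.

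Divide (A9) by $\psi(t)$ and let $t\to\infty$. We find that

$$m(s):=\lim_{t\to\infty}\frac{\psi(t+s)}{\psi(t)}\quad\text{exists, and}\quad S_s\Lambda=m(s)\Lambda.$$

The function $m$ is multiplicative and nondecreasing, so $m(s)=e^{\lambda s}$ with $\lambda\ge0$.

If $\lambda=0$, then $\Lambda$ is constant. By (A9), $\psi$ is then additive, hence linear, and $R$ is exact. Assume from now on that $\lambda>0$. Then $D=\lambda^{-1}\log\Lambda$ belongs to $\mathcal E_p(\mathbb R^n)$, and it is convex by Corollary 1.

*Step 3: the form of $\psi$.* Fix $F$, $r>0$ and an integer $N\ge2$. Take a maximizing sequence for $R$ in $\mathbb B_p(F,Nr)$. Join each of its members $G_0$ to $G_N=F$ by equally spaced points $G_j$ on a displacement interpolation. Along a subsequence, $R(G_j)\to a_j$ and $\Lambda(G_j)\to w_j\in(0,\infty)$ for each $j$. Since $\mathrm W_p(G_j,G_{j+1})\le r$,

$$a_j+\psi(t)w_j\le a_{j+1}+\psi(t+r)w_{j+1},\qquad t\ge0,\ \ 0\le j<N. \tag{A10}$$

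Maximality gives $a_0=a_N+\psi(Nr)w_N$. Therefore (A10) is an equality at $t=jr$ for every $j$.

Put $\Delta_j=\psi((j+1)r)-\psi(jr)$ and $m_j=w_j/w_{j+1}$. Comparing (A10) at $t=(j\pm1)r$ with the equality at $t=jr$ gives

$$m_{j-1}\Delta_{j-1}\le\Delta_j\le m_j\Delta_{j-1},\qquad1\le j<N.$$

Convexity of $D$ gives $w_j^2\le w_{j-1}w_{j+1}$, that is, $m_j\le m_{j-1}$. So both inequalities are equalities.

Since $N$ is arbitrary and $\psi$ is unbounded, all $\Delta_j$ are positive and form a geometric sequence. By Step 2, its ratio is $e^{\lambda r}$. Hence $\psi(t)/(e^{\lambda t}-1)$ takes the same value at $r$ and at all positive integer multiples of $r$. It is therefore constant on the positive rationals, and by monotonicity of $\psi$ on $(0,\infty)$. After adding a constant to $D$, we have

$$S_tR=A+e^{\lambda(D+t)}\quad\text{for all }t\ge0,\qquad A:=R-e^{\lambda D}. \tag{A11}$$

*Step 4: $A$ is constant.* Fix $X$. By (A9) and (A11), for every $\mu\ge1$,

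$$\sup_{G\in\mathbb B_p(F_X,1)}\{A(G)+\mu e^{\lambda D(G)}\}=A(X)+\mu e^{\lambda(D(X)+1)}.$$

Both the maximand and the maximum are affine in $\mu$. A maximizing sequence for $\mu=2$ is therefore maximizing for $\mu=1$ and for $\mu=3$. By Lemma A1(i), there are $Y_l$ with

$$A(Y_l)\to A(X),\qquad D(Y_l)\to D(X)+1,\qquad\|Y_l-X\|_p\to1.$$

Let $H\in L^p_n$ and $\delta=\|H\|_p$. We have $\|Y_l-X+H\|_p\ge D(Y_l)-D(X-H)$. Applying Lemma A3 to $Y_l-X$ with $H$ and $-H$, and adding, we get

$$\limsup_l\|Y_l-X-H\|_p\le1+D(X-H)-D(X)+2\delta\theta(2\delta).$$

Next, $R(Y_l)\le S_tR(X+H)$ for $t=\|Y_l-X-H\|_p$. Passing to the limit with (A11) yields

$$A(X)-A(X+H)\le e^{\lambda(D(X)+1)}(e^{\lambda\tau}-1), \tag{A12}$$

where $\tau=D(X+H)+D(X-H)-2D(X)+2\delta\theta(2\delta)$. Convexity gives $\tau\ge0$. Hence the right side of (A12) is at most $C\tau$, with $C$ uniform for $X$ and $H$ in bounded sets.

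Given $X'$, take $H=(X'-X)/N$ and sum (A12) over the points $X+jH$, $0\le j<N$. The second differences of $D$ telescope to at most $2\delta$. Thus

$$A(X)-A(X')\le C\big(2\delta+2\|X'-X\|_p\,\theta(2\delta)\big).$$

The right side tends to zero as $N\to\infty$. By symmetry $A$ is constant, and (ii) follows after one more shift of $D$. □

**Proof of Proposition 1.** If $R=\varphi\circ D$, then $S_\varepsilon R=\varphi(\varphi^{-1}(R)+\varepsilon)$.

Conversely, for $v$ in the range of $R$, let $\tau_v(F)$ be the distance from $F$ to $\{R>v\}$. It equals $\inf\{\varepsilon>0:S_\varepsilon R(F)>v\}$, so it depends only on $R(F)$. The boundary of $\{R>v\}$ is a nonempty subset of $\{R=v\}$. Hence $\tau_v=0$ on all of $\{R=v\}$.

For $w\ge v$, let $c(v,w)$ be the common value of $\tau_w$ on $\{R=v\}$. If $R(F)\le v$, every geodesic from $F$ to $\{R>v\}$ meets $\{R=v\}$. It follows that $\tau_w(F)=\tau_v(F)+c(v,w)$.

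Fix $F_*$. Then $D(F):=\tau_w(F_*)-\tau_w(F)$ does not depend on the choice of $w\ge\max\{R(F),R(F_*)\}$. For $w>S_{2\varepsilon}R(F)$, the infimum of $\tau_w$ over $\mathbb B_p(F,\varepsilon)$ is $\tau_w(F)-\varepsilon$. So $D\in\mathcal E_p(\mathbb R^n)$.

If $R(F)\le R(G)$, then $D(G)-D(F)=\tau_{R(G)}(F)$, and this is positive exactly when $R(F)<R(G)$. Thus $R=\varphi\circ D$ for a strictly increasing bijection $\varphi$ between two intervals. Such a map is continuous. □

**Proof of Proposition 2.** By Lemma A1(i) and continuity,

$$v_X(t):=S_t\rho(X)-\rho(X)=\sup_{\|H\|_p\le1}\rho(X+tH)-\rho(X).$$

This function is convex in $t$ and lies between $0$ and $\mathrm{Lip}(\rho)\,t$. So $w_X(s)=e^{-s}v_X(e^s)$ is continuous, bounded and nondecreasing on $\mathbb R$.

Homogeneity gives $w_{aX}(s)=w_X(s-\log a)$ for $a>0$. The functions $w_X$ therefore span a finite-dimensional, translation-invariant space of continuous functions. Such a space consists of exponential polynomials (Anselone and Korevaar (1964)). An exponential polynomial that is bounded on $\mathbb R$ is almost periodic, and so it is constant if it is monotone. Hence $v_X$ is linear in $t$, which means that $\rho$ is exact. □

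## References

Akian, M., Gaubert, S., and Walsh, C. (2009). The max-plus Martin boundary. *Documenta Mathematica*, **14**, 195–240.

Anselone, P. M., and Korevaar, J. (1964). Translation invariant subspaces of finite dimension. *Proceedings of the American Mathematical Society*, **15**, 747–752.

Asplund, E. (1968). Fréchet differentiability of convex functions. *Acta Mathematica*, **121**, 31–47.

Bartl, D., Drapeau, S., Obłój, J., and Wiesel, J. (2021). Sensitivity analysis of Wasserstein distributionally robust optimization problems. *Proceedings of the Royal Society A*, **477**, 20210176.

Blanchet, J., Kang, Y., and Murthy, K. (2019). Robust Wasserstein profile inference and applications to machine learning. *Journal of Applied Probability*, **56**(3), 830–857.

Bonet, C., Cazelles, E., Drumetz, L., and Courty, N. (2025). Busemann functions in the Wasserstein space: Existence, closed-forms, and applications to slicing. *arXiv:2510.04579*.

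Burago, D., Burago, Y., and Ivanov, S. (2001). *A Course in Metric Geometry*. American Mathematical Society.

Chu, H. T. M., Lin, M., and Toh, K.-C. (2024). Wasserstein distributionally robust optimization and its tractable regularization formulations. *arXiv:2402.03942*.

Gao, R., Chen, X., and Kleywegt, A. J. (2024). Wasserstein distributionally robust optimization and variation regularization. *Operations Research*, **72**(3), 1177–1191.

Gutiérrez, A. W. (2020). Characterizing the metric compactification of $L_p$ spaces by random measures. *Annals of Functional Analysis*, **11**, 227–243.

Huang, C., Li, J. Y.-M., and Mao, T. (2026). When Wasserstein DRO reduces exactly: Complete characterizations of projection equivalence and regularization. Preprint, *Optimization Online*, version of February 6, 2026.

Jiang, H., and Cui, X. (2023). Metric viscosity solutions and distance-like functions on the Wasserstein space. *arXiv:2311.10618*.

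Pflug, G. C., Pichler, A., and Wozabal, D. (2012). The 1/N investment strategy is optimal under high model ambiguity. *Journal of Banking and Finance*, **36**(2), 410–417.

Rieffel, M. A. (2002). Group C*-algebras as compact quantum metric spaces. *Documenta Mathematica*, **7**, 605–651.

Rüschendorf, L. (2006). Law invariant convex risk measures for portfolio vectors. *Statistics & Decisions*, **24**(1), 97–108.

Shafieezadeh-Abadeh, S., Kuhn, D., and Mohajerin Esfahani, P. (2019). Regularization via mass transportation. *Journal of Machine Learning Research*, **20**(103), 1–68.

Vlasov, L. P. (1973). Approximative properties of sets in normed linear spaces. *Russian Mathematical Surveys*, **28**(6), 1–66.

Walsh, C. (2007). The horofunction boundary of finite-dimensional normed spaces. *Mathematical Proceedings of the Cambridge Philosophical Society*, **142**(3), 497–507.

Wu, Q., Li, J. Y.-M., and Mao, T. (2022). On generalization and regularization via Wasserstein distributionally robust optimization. *arXiv:2212.05716*.

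Zhang, C., Mao, T., and Wang, R. (2026). Wasserstein distributionally robust quantile regression. *arXiv:2603.14991*.

Zhu, G., Li, W.-L., and Cui, X. (2021). Busemann functions on the Wasserstein space. *Calculus of Variations and Partial Differential Equations*, **60**, 97.
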